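# EQUIVALENCE OF DETERMINISTIC PUSHDOWN AUTOMATA UP TO FINITELY MANY ANOMALIES IS DECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sénizergues proved that one can decide whether two deterministic pushdown automata accept the same language. We prove that one can also decide whether their languages differ on only finitely many strings, and list those strings when they do. The algorithm combines his theorem with a new structural result: if two deterministic context-free languages differ on infinitely many strings, then there are strings $u$ and $v\neq\varepsilon$ such that every $uv^n$ extends to a string on which they differ. The question arises from the roles of finiteness and anomalies in the work of Fenner, Gasarch, and Postow on learning SUBSEQ($A$), and we give two consequences for inductive inference.

## §1. Introduction.

This paper extends the decidability of equivalence for deterministic pushdown automata (DPDAs), recalled below as Theorem 1.3.

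**Convention:** All languages are over a finite alphabet $\Sigma$. A DCFL is a language accepted by a DPDA.

**Definition 1.1.** An *anomaly* of two languages $A$ and $B$ is a member of their symmetric difference $A\triangle B$.

**Notation 1.2.** $A=^*B$ means that $A$ and $B$ have finitely many anomalies.

**Theorem 1.3** (Sénizergues [12]). *Given DPDAs for $A$ and $B$, it is decidable whether $A=B$.*

For each $n$, Theorem 1.3 lets us test whether all anomalies are shorter than $n$. So the relation $=^*$ on DPDAs is computably enumerable (c.e.). The difficulty is to recognize that the anomalies never stop.

They cannot be examined one direction at a time. The set $A-B$ can be the set of halting computations of any Turing machine [7], so its finiteness problem is $\Sigma_2$-complete. Nor does an emptiness test yield a finiteness test in general: lossy counter machines have decidable reachability and undecidable boundedness [11].

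We show that an infinite set of anomalies always has a periodic witness that can be checked. This makes $=^*$ decidable.

## §2. Finiteness and anomalies in inductive inference.

Let SUBSEQ($A$) be the set of subsequences of members of $A$. Fenner, Gasarch, and Postow [4] put a class of languages in SUBSEQ-EX if one machine, reading the characteristic sequence of any member $A$, converges to a DFA for SUBSEQ($A$). Their work leads to our problem in two ways.

First, they identify finiteness as an obstacle to learning. If a uniformly decidable class is in SUBSEQ-EX, then its finiteness problem is computable in $\emptyset'$ [4, Theorem 5.6]. The context-free languages are in SUBSEQ-EX, while this criterion excludes their complements. Boolean combinations of two DCFLs lie on both sides of this boundary. Classical results settle their finiteness problems for every Boolean operation except symmetric difference and its complement.

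Second, they turn a learner whose conjectures are eventually correct up to finitely many anomalies into one that settles on a single such conjecture [4, Proposition 5.19]. That step uses the decidability of $=^*$ for DFAs. Our theorem makes it available for DPDAs.

*Remark.* For DFAs, the relation $=^*$ underlies hyper-minimization [1]. If one of two DCFLs is regular, then their symmetric difference is a DCFL and its finiteness is easy to test. We know of no earlier decision procedure for two arbitrary DPDAs.

*Remark.* We use several ideas from earlier work.

- The representation of configurations by terms, and the elimination of a variable by an infinite term, follow Jančar [8].
- Replacing parts of one configuration by descendants of the other is the *balancing* method of Sénizergues, Stirling, and Jančar [12, 14, 8].
- Periodic witnesses and limits of substitutions occur in Jančar's extension [9] of Stearns's regularity test [13]. There the witness concerns one run. Here it must control two stacks that rise and fall at different times.
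- Linear algebra over a division ring was applied to equivalence problems by Harju and Karhumäki [5].

## §3. Summary of main results.

Let $A$ and $B$ be DCFLs. The DPDAs are unrestricted and may have $\varepsilon$-moves.

1. $A\triangle B$ is infinite if and only if there are $u$ and $v\ne\varepsilon$ such that every $uv^n$ is a prefix of an anomaly (Theorem 5.10).
2. Given DPDAs for $A$ and $B$, one can decide whether $A=^*B$ and, if so, list the anomalies (Theorem 5.11). The algorithm calls Theorem 1.3 as a subroutine. We give no bound on its running time.
3. Let $|\Sigma|\ge2$ and fix a Boolean operation on two DCFLs. The resulting class has a decidable finiteness problem exactly when it is in SUBSEQ-EX. Both fail precisely for the four operations of conjunctive type (Theorem 6.1). The new ingredient is item 2.
4. For learners that conjecture DPDAs and are allowed finitely many anomalies, behaviorally correct learning implies explanatory learning (Proposition 6.2).

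**Note 3.1.** Item 1 fails if one automaton is nondeterministic. The strings that are not prefixes of $1\,0\,1\,00\,1\,000\,1\cdots$ form a context-free language. Its difference from $\{0,1\}^*$ is infinite and has no periodic witness.

**Note 3.2.** The usual balancing argument does not apply directly to $=^*$. One error placed behind an infinite set of prefixes becomes infinitely many errors, so $=^*$ is not preserved by substitution. We use pumping to obtain exact equalities with which to balance (Section 5.1). We then pass to a recurrent limit of counterexamples, where the two runs can be pumped together (Sections 5.2–5.4).

## §4. Definitions and first results.

**Notation 4.1.** The *quotient* of $L$ by $w$ is $L\cdot w=\{z:wz\in L\}$.

**Definition 4.2.** We write $T\approx U$ if, for all $u$ and all $v\neq\varepsilon$, there is an $n$ with $T\cdot uv^n=U\cdot uv^n$.

The equality then holds for all larger $n$. Also, $T\approx U$ implies $T\cdot w\approx U\cdot w$. Our goal is to show that $\approx$ implies $=^*$ for DCFLs.

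### 4.1. Grammars and terms.

**Definition 4.3.** A *grammar* has finitely many nonterminals, each with an arity, and some of them are *accepting*. For each nonterminal $X$ of arity $k$ and each $a\in\Sigma$, it specifies a finite term $X\cdot a$ over the variables $x_1,\dots,x_k$. This term may be a variable.

A *term* is a finite or infinite tree over the nonterminals and finitely many variables. A *ground term* is finite and has no variables. The height $\mathrm{ht}(F)$ is the greatest depth of a node of $F$. A *substitution* is a tuple $G$ of terms, and $FG$ results from replacing each $x_i$ in $F$ by $G_i$. We abbreviate $X(x_1,\dots,x_k)$ to $X$.

Set $(XG)\cdot a=(X\cdot a)G$, and extend this to strings. Variables have no moves. A term *sinks* on a finite or infinite string if some prefix of that string leads it to a variable.

For a tuple $z$ of languages, $F(z)$ consists of the strings $w$ such that either

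- $F$ does not sink on $w$, and the root of $F\cdot w$ is accepting; or
- $w=w'w''$, where $F\cdot w'=x_i$ and $w''\in z_i$.

Thus $(FG)(z)=F(G(z))$, and $F(z)\cdot w=(F\cdot w)(z)$ whenever $F\cdot w$ is defined. A ground term $P$ *names* its language $L(P)$. For a named language $L$, let $h(L)$ be the least height of a name. A name of that height is *minimal*.

Let $\mathrm{Sink}(X,i)=\{w:X\cdot w=x_i\}$. We assume that all these sets are nonempty, since the other argument positions can be effectively deleted [8].

We recall the translation from DPDAs [8, Appendix 1]. After an endmarker is appended, a DCFL is accepted by empty stack by a DPDA whose $\varepsilon$-moves only pop [6, 8]. Let its states be $q_1,\dots,q_k$. For a stack symbol $\gamma$ and a stack string $\beta$, put

$$
\langle q_i\varepsilon\rangle=x_i,\qquad
\langle p\gamma\beta\rangle=
\begin{cases}
\langle q\beta\rangle&\text{if }p\gamma\xrightarrow{\varepsilon}q,\\
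X_{p\gamma}(\langle q_1\beta\rangle,\dots,\langle q_k\beta\rangle)&\text{if }p\gamma\text{ has no }\varepsilon\text{-move.}
\end{cases}
$$

Let $X_{p\gamma}\cdot a=\langle q\beta\rangle$ if $p\gamma\xrightarrow{a}q\beta$, and let it be $\bot$ if there is no such move. Here $\top$ and $\bot$ have arity zero, both move only to $\bot$, and only $\top$ is accepting. Substituting $\top$ for the variables in the term of the initial configuration gives a name for the language. Taking a disjoint union, we may name two languages in one grammar.

Fix a grammar, and fix positive integers $b$ and $M$ such that

- each $X\cdot a$ has height at most $b$;
- each $\mathrm{Sink}(X,i)$ has a member shorter than $M$;
- all members of each finite $\mathrm{Sink}(X,i)$ are shorter than $M$.

**Observation 4.4.** The following are immediate from the definitions, by induction where needed.

1. A subterm of $F$ at depth $d$ equals $F\cdot w$ for some $w$ with $|w|\le dM$.
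2. $F\cdot w$ is obtained by substituting subterms of $F$ into a term of height at most $b|w|$.
3. Whether $F\cdot w=x_i$, and whether $w\in F(z)$ for given $z$, depend only on the nodes of $F$ of depth at most $|w|$.
4. If $x_i$ occurs in $X\cdot w$ and $|w|\ge M$, then $\mathrm{Sink}(X,i)$ is infinite.

**Definition 4.5.** The *descent* of a finite term $F$ on an input is the following sequence of terms visited by its run. Start with $S_0=F$. If $S_n=XG$ and $X$ sinks to $x_i$ on the unread input, let $S_{n+1}=G_i$. Otherwise the descent ends. On an infinite input, the descent *stalls* at $S_n=XG$ if $X$ does not sink on the next $M$ letters.

Thus $S_n$ is a subterm of $F$ at depth $n$.

**Definition 4.6.** A *$c$-offshoot* of a ground term $P$ is a term $S\cdot w$, where $S$ is a subterm of $P$ and $|w|\le c$.

**Lemma 4.7.** *Let $Q=S\cdot w$ be a $c$-offshoot of $P$.*

1. $\mathrm{ht}(Q)\le\mathrm{ht}(S)+bc$.
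2. *Every $c'$-offshoot of $Q$ is a $(c+bcM+c')$-offshoot of $P$.*
3. *If $\mathrm{ht}(Q)\ge\mathrm{ht}(P)-d$, then $Q=P\cdot w'$ for some $w'$ with $|w'|\le(d+bc)M+c$.*

*Proof.* Use Observation 4.4(1,2). For the second item, a subterm of $Q$ either is a subterm of $S$ or lies at depth at most $bc$. For the third, $S$ lies at depth at most $d+bc$ in $P$. ⊣

### 4.2. Periodic inputs.

Following [9], call a substitution $G=(G_1,\dots,G_k)$ over $x_1,\dots,x_k$ *eligible* if $G_i=x_j$ implies $G_j=x_j$. A variable with $G_j=x_j$ is *fixed*. Every such $k$-tuple has an eligible positive power, because every partial map on a finite set has an idempotent power. Powers of eligible substitutions are eligible.

If $G$ is eligible, then the non-fixed variables of $FG^n$ lie at depth at least $n$. Hence $FG^n$ converges to a term $FG^\omega$ containing only fixed variables. By Observation 4.4(3), for all $\Theta$ and $z$,

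$$(FG^n\Theta)(z)\longrightarrow(FG^\omega\Theta)(z)\quad\text{string by string.}\tag{1}$$

**Observation 4.8.** If $z_i=F(z)$ and $F\neq x_i$, then $z_i=F'(z)$ for a term $F'$ without $x_i$. Indeed, take $F'=x_iG^\omega$, where $G$ sends $x_i$ to $F$ and fixes the other variables.

**Lemma 4.9.** *Suppose a finite term $F$ does not sink on $uv^\omega$, where $v\ne\varepsilon$. Then there are $m\ge0$, $q\ge1$, a finite non-variable term $E$, and substitutions $G,\Theta$ of finite terms, with $G$ eligible, such that $F\cdot uv^m=E\Theta$ and $E\cdot v^q=EG$. Consequently,*

$$F\cdot uv^{m+qn}=EG^n\Theta\quad\text{for all }n.$$

*The conclusion also holds for every larger $m$ and every positive multiple of $q$.*

*Proof.* A descent begun at any moment ends at a term whose root never sinks on the remaining input. So there are infinitely many moments at which the root never sinks. Choose two of them after $u$, with the same root $Y$, separated by a string $s$ of length $q|v|$ for some $q\ge1$.

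Let $Y\Theta$ be the term at the first moment. Let $r$ be the input from there to the end of a copy of $v$. Then $Y\cdot s=YG$ for some $G$, and $rv^q=sr$. Put $E=Y\cdot r$, so that $E\cdot v^q=EG$.

Multiplying $q$ replaces $G$ by a power, which we can make eligible. To increase $m$ by one, replace $E$ by $E\cdot v$. ⊣

### 4.3. Linear algebra.

The free algebra $\mathbb Q\langle\Sigma\rangle$ embeds in a division ring $D$ [3]. Let $K=D((\zeta))$ be the division ring of Laurent series in a central variable $\zeta$, with its $\zeta$-adic topology. Identify a language $L$ with $\sum_{w\in L}w\zeta^{|w|}\in D[[\zeta]]$. This identification is injective.

For a term $F$ over $x_1,\dots,x_k$, define the row

$$[F]=\bigl(F(\emptyset,\dots,\emptyset),\ \{w:F\cdot w=x_1\},\ \dots,\ \{w:F\cdot w=x_k\}\bigr).$$

Let $\hat z$ be the column $(1,z_1,\dots,z_k)$. For a substitution $G$, let $[G]$ have rows $(1,0,\dots,0),[G_1],[G_2],\dots$. Since runs are deterministic,

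$$F(z)=[F]\hat z,\qquad [FG]=[F][G].$$

If $G$ is eligible, then $[G]^n$ converges, by Observation 4.4(3).

A *recurrence of size $k$* is a sequence $a_n=\varphi N^ny$, where $\varphi$ is a row, $y$ is a column, and $N$ is a $k\times k$ matrix over $K$.

**Lemma 4.10.** *Let $(a_n)$ be a recurrence of size $k$.*

1. *If $a_n=0$ for all $n<k$, then $a_n=0$ for all $n$.*
2. *If $a_n=0$ for all large $n$, then $a_n=0$ for all $n\ge k$.*

*Proof.* Once a row $\varphi N^n$ lies in the left span of its predecessors, all later rows lie in that span. So the first $d$ rows, for some $d\le k$, form a basis of the span $\Lambda$ of all the rows. This proves (1).

The spaces $\Lambda N^n$ decrease, and they stay constant once two consecutive ones agree. They are therefore constant from $n=k$ on. This proves (2). ⊣

The next lemma will compare a run that is pushing with one that is popping.

**Lemma 4.11.** *Fix $k$, a row $\rho$, and a square matrix $N$ with $\rho N^l\to0$. There is a $p_0$ with the following property. Suppose $(a_n)$ is a recurrence of size $k$ with all values in $D[[\zeta]]$, and suppose that for some $p\ge p_0$ and some column $y$,*

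$$a_n=\rho N^{p-n}y\qquad(0\le n\le p).$$

*Then $a_n=0$ for all $n$.*

*Proof.* Let $\rho,\dots,\rho N^{d-1}$ be a basis of the left span of the rows $\rho N^l$. Coordinates in this basis are obtained by multiplying on the right by a fixed matrix. Hence the coordinates of $\rho N^l$ tend to zero. Fix $l\ge d$ with

$$\rho N^l=\sum_{i<d}c_i\,\rho N^i,\qquad c_i\in\zeta D[[\zeta]],$$

and put $p_0=l+k$. For $n\le p-l$ we obtain

$$a_n=\sum_{i<d}c_i\,a_{n+l-i}.$$

The difference of the two sides is a recurrence of size $k$. By Lemma 4.10(1), the identity holds for all $n$. Iterating it shows that each $a_n$ is divisible by every power of $\zeta$. ⊣

We also need a classical theorem.

**Theorem 4.12** (Levitzki; see [10, Part II]). *In a multiplicative semigroup of nilpotent $k\times k$ matrices over a division ring, every product of $k$ members is zero.*

## §5. Main results.

### 5.1. Exact balancing.

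In this subsection, *bounded* means bounded in terms of the grammar and the strings fixed in the statement. Bounds never depend on $P$. By Lemma 4.7(2), a bounded offshoot of a bounded offshoot is a bounded offshoot.

**Lemma 5.1.** *For all strings $u,v,w$ with $v\ne\varepsilon$, there is a $c$ with the following property. If $P$ is ground and $P\cdot uv^nw$ names $L$ for all large $n$, then a $c$-offshoot of $P$ names $L$.*

*Proof.* The descent of $P$ on $uv^\omega$ ends at a subterm $S$. The unread input is $u'v^\omega$, where $u'$ is a suffix of $u$ or $v$. Applying Lemma 4.9 to the root of $S$ gives

$$S\cdot u'v^{m+qn}=EG^n\Phi,$$

where $\Phi$ is ground and $m,q,E,G$ come from a finite list independent of $P$.

Put $E'=EG^{|w|+1}$. If $E'$ sinks on $w$, it reaches a fixed variable, and $(E'G^n\Phi)\cdot w$ does not depend on $n$. Otherwise this term is $(E'\cdot w)G^n\Phi$. The differences of consecutive languages then form a recurrence of bounded size that is eventually zero. By Lemma 4.10(2), the languages are constant from a bounded $n$ on.

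In both cases $S\cdot u'v^jw$ names $L$ for a bounded $j$. ⊣

**Lemma 5.2.** *There is a $c_0$ with the following property. Suppose $X(V)\approx L(P)$, where $V$ is a tuple of languages and $P$ is ground. If $\mathrm{Sink}(X,i)$ is infinite, then a $c_0$-offshoot of $P$ names $V_i$.*

*Proof.* The sets $\mathrm{Sink}(X,i)$ are generated by a context-free grammar. It has a production

$$(X,i)\to a\,(Y_1,i_1)\cdots(Y_r,i_r)$$

for each path from the root of $X\cdot a$ to an occurrence of $x_i$. Since $\mathrm{Sink}(X,i)$ is infinite, some derivation tree repeats a symbol $(Y,j)$ along a branch. This gives substitutions $\Theta,Z$ and strings $v_0,\dots,v_4$, with $v_1\neq\varepsilon$, such that

$$X\cdot v_0=Y\Theta,\quad Y\cdot v_1=YZ,\quad Y\cdot v_2=x_j,\quad Z_j\cdot v_3=x_j,\quad \Theta_j\cdot v_4=x_i.$$

Fix these data once for each $(X,i)$. Put $z=\Theta(V)$. Since $V_i=z_j\cdot v_4$, it suffices to name $z_j$ by a bounded offshoot of $P$.

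*Reading $v_1$.* By hypothesis, $P\cdot v_0v_1^n$ names $(YZ^n)(z)$ for all large $n$. As in Lemma 5.1, there is a subterm $S$ of $P$ with

$$P\cdot v_0v_1^{J_0+qn}=S\cdot u'v_1^{m+qn}=EG^n\Phi,$$

where $u',m,q,E,G$ come from a finite list. The number $J_0$ need not be bounded. Nevertheless,

$$L(EG^n\Phi)-(YZ^{qn})(Z^{J_0}(z))$$

is a recurrence of bounded size, with diagonal blocks $[G]$ and $[Z]^q$. It is eventually zero, so it vanishes at a bounded $n$.

Thus a bounded offshoot of $P$ names $(YZ^J)(z)$ for some $J$. Reading $v_2$ gives a bounded offshoot $R$ such that

$$R\cdot v_3^n\ \text{ names }\ (x_jZ^{J-n})(z)\qquad(0\le n\le J).\tag{2}$$

If $v_3=\varepsilon$, then $R$ names $z_j$ and we are done.

*Reading $v_3$.* Otherwise, let the descent of $R$ on $v_3^J$ end at $S'$. Write the unread input as $u''v_3^{J_1}$, with $u''$ a suffix of $v_3$. The term $S'\cdot u''v_3^{J_1}$ names $z_j$, so only large $J_1$ need attention.

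If the root of $S'$ sinks on $u''v_3^\omega$, it does so in bounded time, and $J_1$ is bounded. If it does not, Lemma 4.9 gives new data with

$$S'\cdot u''v_3^{m+qn}=EG^n\Phi.$$

Again $m,q,E,G$ come from a finite list. We may also require that $Z^q$ be eligible. Let $\lambda_n$ be the language of this term, and write $J_1=m+qp+r$ with $0\le r<q$. By (2), with $z'=Z^r(z)$ and $N=[Z]^q$,

$$\lambda_n-\lambda_{n+1}=[x_j](N-I)N^{p-1-n}\widehat{z'}\qquad(0\le n\le p-1).$$

The left side, taken for all $n\ge0$, is a recurrence of bounded size with values in $D[[\zeta]]$. Also $[x_j](N-I)N^l\to0$, since $N^l$ converges.

By Lemma 4.11, either $p$ is bounded or $\lambda_p=\lambda_0$. In the first case $J_1$ is bounded. In the second,

$$z_j=\lambda_p\cdot v_3^r=\lambda_0\cdot v_3^r,$$

and this is named by the bounded offshoot $S'\cdot u''v_3^{m+r}$. ⊣

**Corollary 5.3.** *There is a $c_1$ with the following property. Suppose $X(V)\approx L(P)$, and $X$ does not sink on a string $w$ of length $M$. Then $X(V)\cdot w$ has a name $(X\cdot w)\Phi$ in which every $\Phi_i$ is a $c_0$-offshoot of $P$. Moreover,*

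$$h(X(V)\cdot w),\ h(L(P)\cdot w)\ \le\ \mathrm{ht}(P)+c_1.$$

*Proof.* By Observation 4.4(4), Lemma 5.2 applies to every variable occurring in $X\cdot w$. Take $c_1=bM+bc_0$. ⊣

### 5.2. A recurrent counterexample.

Let $\mathcal S$ be the set of triples $(T,U,\alpha)$ such that

- $T$ and $U$ are named languages with $T\approx U$;
- $\alpha\in\Sigma^\omega$, and $T\cdot w\neq U\cdot w$ for every prefix $w$ of $\alpha$.

Define

$$\sigma(T,U,a\alpha)=(T\cdot a,U\cdot a,\alpha),\qquad \eta(T,U,\alpha)=\max\{h(T),h(U)\}.$$

We will prove that $\mathcal S$ is empty. **Until the end of Proposition 5.9, assume that it is not.**

**Lemma 5.4.** *There is an ultrafilter $\mathcal U$ on $\mathcal S$ such that*

1. *for every $t$, the set $\{\pi:\eta(\sigma^t\pi)\ge\eta(\pi)\}$ is in $\mathcal U$;*
2. *for every $C\in\mathcal U$, there is a $t\ge1$ with $\sigma^{-t}C\in\mathcal U$.*

*Proof.* We adapt the usual proof of Birkhoff's recurrence theorem. The map $\sigma$ extends continuously to the compact space of ultrafilters on $\mathcal S$. Let $\Omega$ be the closed set defined by (1). It is nonempty, since $\eta$ attains a minimum along any orbit in $\mathcal S$.

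For $\mathcal U\in\Omega$, let $d_t$ be the $\mathcal U$-limit of $\eta(\sigma^t\pi)-\eta(\pi)$. This is an integer between $0$ and $bt$. If $t$ minimizes $d_t$ among $t\ge1$, then $\sigma^t\mathcal U\in\Omega$.

By compactness and Zorn's lemma, there is a set $\Gamma$ that is minimal among the closed sets that meet $\Omega$ and are mapped into themselves by $\sigma$. Take $\mathcal U\in\Gamma\cap\Omega$. The closure of $\{\sigma^t\mathcal U:t\ge1\}$ is another such set and is contained in $\Gamma$. It therefore contains $\mathcal U$, which is statement (2). ⊣

Take the ultrapower by $\mathcal U$ of a universe containing all the objects above [2, §4.4]. We use the usual words *standard*, *internal*, and *transfer*. The identity map on $\mathcal S$ represents an internal triple. The letters in the standard positions of its third component form a standard infinite string $\alpha$.

For standard $t$, let $T_t,U_t$ be the two languages after $t$ shifts, and let $\eta_t$ be the value of $\eta$. Write $\alpha[s,t)$ for the input between times $s$ and $t$. We call the sequences $(T_t)$ and $(U_t)$ the two *sides*. We have

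$$T_t\approx U_t,\qquad T_t\ne U_t,\qquad \eta_t\ge\eta_0.\tag{3}$$

Lemma 5.4(2) becomes the following principle.

> **Recurrence.** Every standard property of triples that holds at time $0$ holds at some standard time $t\ge1$.

**Convention:** From here through Proposition 5.9, languages, ground terms, and heights are internal. Times, constants, input strings, tuple lengths, and the terms $F$ in expressions $F(z)$ are standard. A *quotient* is a quotient by a standard string, and an *offshoot* is a $c$-offshoot for a standard $c$. The exception is that "for all large $n$," when $n$ is an exponent, refers to all internal $n$ beyond an internal bound.

By transfer, the preceding lemmas hold for internal objects with the same constants. The descent of an internal ground term on $\alpha$ may now be infinite.

Call a named language $L$ *high* if $h(L)\ge\eta_0-d$ for some standard $d$. The named languages used below come from $T_0,U_0$ by finitely many passages to minimal names and offshoots. Each therefore has $h(L)\le\eta_0+d$ for some standard $d$. Lemma 4.7(1,3) now gives the following.

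**Observation 5.5.** If an offshoot of a minimal name of such an $L$ names a high language $L'$, then $L$ is high and $L'$ is a quotient of $L$.

Say that $(T_t)$ *fades* if, for every standard $d$, we have $h(T_t)<\eta_0-d$ for all late $t$. If the descent of a name of $T_t$ stalls only finitely often and does not end, then this side fades, provided that the name has height at most $\eta_0$ plus a standard number. All names used below satisfy this proviso.

**Lemma 5.6.** *Neither side fades. Every $T_t$ and every $U_t$ is high.*

*Proof.* Suppose $(T_t)$ fades. By (3), $(U_t)$ does not. So for every $t$, the descent of a minimal name of $U_t$ stalls at some time $s\ge t$. Corollary 5.3 gives $\eta_{s+M}\le h(T_s)+c_1$, which contradicts (3) when $t$ is late enough.

Since $h(T_{t+1})\le h(T_t)+b$, a single $T_t$ that was not high would make its side fade. The other side is symmetric. ⊣

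### 5.3. Reduction to finitely many parameters.

We first describe one side at each time using a fixed finite tuple of languages. Which side is described may vary.

**Lemma 5.7.** *There is a finite tuple $\mathcal P$ of named languages such that, for every $t$, one of $T_t,U_t$ equals $F_t(\mathcal P)$ for a finite term $F_t$.*

*Proof.* Fix minimal names of $T_0$ and $U_0$, and call them the initial names. Put

$$c=\max\{c_0,M+bM^2\},\qquad d=c_1+bM+bc+1.$$

Call a ground term *shallow* if it is $F\Phi$, where $F$ is standard and finite and $\Phi$ consists of subterms at depth at most $d$ in the initial names. Call it *tall* if its height is at least $\eta_0-c_1-bM$.

**Claim.** A tall $c$-offshoot of a shallow term $F\Phi$ is shallow.

*Proof of the claim.* Write the offshoot as $S\cdot w$. By following the descent on $w$, we may assume that the root of $S$ does not sink on $w$. It then suffices to show that the children of $S$ are shallow.

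This is clear if $S$ is rooted at a nonterminal node of $F$. Otherwise $S$ is a subterm of an initial name. Its height is at least $\eta_0-c_1-bM-bc$, so its depth is less than $d$. *End of Proof of Claim.*

A *checkpoint* is a time $t$ together with names of both sides, one of which has a root that does not sink on $\alpha[t,t+M)$. The other name is the *pivot*. By Corollary 5.3 and (3), every pivot has height at least $\eta_0-c_1$. We construct checkpoints at unbounded times, all with shallow pivots, using two steps.

*Step 1.* Suppose that at some time both sides are named by $c$-offshoots of shallow terms. Follow both descents until one first stalls. This happens by Lemma 5.6, and it gives a checkpoint.

Let its pivot $P$ come from the starting name $Q$. Every term in the run from $Q$ to $P$ has the form $S\cdot w$, with $S$ on the descent of $Q$ and $|w|\le M$. The pivot is an $M$-offshoot of each of these $S$. So each of them, including $Q$, is tall. The Claim shows that $Q$ is shallow, and then that these $S$ and $P$ are shallow.

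*Step 2.* Suppose time $t$ is a checkpoint with shallow pivot $P$. By Corollary 5.3, at time $t+M$ the other side has a name $E\Phi$, where $\mathrm{ht}(E)\le bM$ and $\Phi$ consists of $c_0$-offshoots of $P$. The descent of $E$ stalls or reaches a variable at some time $t'$ with $t+M\le t'\le t+M+bM^2$.

If it stalls, we have a checkpoint with pivot $P\cdot\alpha[t,t')$, which is shallow by the Claim. If it reaches a variable, both sides are named at time $t'$ by $c$-offshoots of $P$, and we apply Step 1.

Begin with Step 1 on the initial names, and then repeat Step 2. At every time, one side is named by $Q\cdot w$ for a shallow $Q$ and a string $w$ with $|w|\le c$. So we may take for $\mathcal P$ the languages of the subterms at depth at most $d+c$ in the initial names. ⊣

Call the side $(T_t)$ *settled* if there are a time $t$, a finite tuple $y$ of languages, and a term $E$ such that $T_t=E(y)$ and $E$ does not sink on $\alpha[t,\infty)$. The term $E$ may be infinite. For a tuple $y$, let $\mathcal T(y)$ be the set of all languages $F(y)$ with $F$ a standard term.

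**Lemma 5.8.** *Both sides are settled.*

*Proof.* Suppose $(T_t)$ is not settled. Then the descent $S_0,S_1,\dots$ of a minimal name of $T_0$ is infinite. Let $s_n$ be the time at which it reaches $S_n$. We have $\mathrm{ht}(S_n)\le\eta_0-n$.

By Lemma 5.6, this descent stalls infinitely often. After a stall it leaves the root through a position whose sink set is infinite. Lemma 5.2 and Observation 5.5 therefore give

$$\text{if it stalls at }S_n,\text{ then }T_{s_{n+1}}\text{ is a quotient of both }T_{s_n}\text{ and }U_{s_n}.\tag{4}$$

**Claim 1.** There are a finite tuple $\mathcal P$ of named languages and finite terms $F_t$, defined for all late $t$, such that

- (a) one of $T_t,U_t$ is $F_t(\mathcal P)$;
- (b) the variable of each member of $\mathcal P$ occurs in infinitely many $F_t$;
- (c) each high member of $\mathcal P$ is a quotient of every $T_t$.

*Proof of Claim 1.* First suppose that the descent of a minimal name of $U_0$ is infinite. Then it too stalls infinitely often, and (4) holds with the sides exchanged. For every $t$, both $T_{t'}$ and $U_{t'}$ are therefore quotients of $T_t$ for all late $t'$. Take the tuple from Lemma 5.7 and discard the members that violate (b). Each remaining member is a quotient of $F_{t'}(\mathcal P)$ for infinitely many $t'$, so (c) holds.

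Now suppose that this descent ends, at time $s$. Then $U_s=Y(\mathcal P)$, where $Y$ does not sink on $\alpha[s,\infty)$. Put $F_t=Y\cdot\alpha[s,t)$. The set of variables in $F_t$ can only shrink. Discard those that eventually disappear, so that (a) and (b) hold.

For (c), let $L$ be a high member of $\mathcal P$, and let $t$ be late. The descent of $F_t$ ends at some $F_{t'}=Y'G$. The variable of $L$ still occurs in $F_{t'+M}$, so it occurs in some $G_i$ with $\mathrm{Sink}(Y',i)$ infinite. Thus $L$ is a quotient of $G_i(\mathcal P)$, and the latter is high. By Lemma 5.2 and Observation 5.5, $G_i(\mathcal P)$ is a quotient of $T_{t'}$. Hence $L$ is a quotient of $T_t$ and of all its predecessors. *End of Proof of Claim 1.*

Call $(X,i)$ *looping* if there are strings $u,v,w$, with $v\neq\varepsilon$, such that $X\cdot uv^nw=x_i$ for all $n$.

**Claim 2.** There is a finite tuple $\mathcal B$ of named languages such that

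- (a) every member of $\mathcal P$ is in $\mathcal T(\mathcal B)$;
- (b) if $X(V)\approx F(\mathcal P)$ with $F$ finite, and $(X,i)$ is looping, then $V_i\in\mathcal T(\mathcal B)$;
- (c) each high member of $\mathcal B$ is a quotient of a high member of $\mathcal P$;
- (d) no member of $\mathcal B$ equals $F(\mathcal B)$ for a non-variable term $F$.

*Proof of Claim 2.* Fix strings $u,v,w$ for each looping pair. Let $\mathcal Q$ contain the following languages, for each of these triples and each $L$ in $\mathcal P$:

- $L\cdot w'$, for every suffix $w'$ of $w$;
- the eventual value of $L\cdot u'v^nw$, for every suffix $u'$ of $u$ or $v$ for which this language is constant for all large $n$.

Add the members of $\mathcal P$ to $\mathcal Q$ as well. The set $\mathcal Q$ is finite. By Lemma 5.1 and Observation 5.5, it satisfies (c).

Under the hypotheses of (b), we have $V_i=F(\mathcal P)\cdot uv^nw$ for all large $n$. If $F$ sinks on $uv^\omega$, then $V_i$ is one of the eventual values above. Otherwise Lemma 4.9 and (1) give

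$$V_i=(EG^\omega\Theta)(\mathcal P)\cdot w.$$

This language is in $\mathcal T(\mathcal P)$ or is one of the $L\cdot w'$. In every case $V_i\in\mathcal T(\mathcal Q)$.

Let $\mathcal B$ list a minimal subset of $\mathcal Q$ with $\mathcal Q\subseteq\mathcal T(\mathcal B)$. Then (a)–(c) hold, and (d) follows from Observation 4.8. *End of Proof of Claim 2.*

**Claim 3.** No $T_t$ is a quotient of a member of $\mathcal B$.

*Proof of Claim 3.* Suppose $T_t$ is a quotient of a member $L$ of $\mathcal B$. Then $L$ is high, so $L=L'\cdot w_0$ for a high member $L'$ of $\mathcal P$. By Claim 1(c), $L'$ is a quotient of $T_{t+1}$. Hence there is a standard string $\ell\neq\varepsilon$ with

$$L\cdot\ell=L.$$

Choose $c$ to satisfy Lemma 5.1 for all triples $(u',\ell,\varepsilon)$ in which $u'$ is a suffix of $w_0$ or $\ell$. Choose a standard $p$ so large that Claim 1(a) holds from time $s_p$ on and

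$$\mathrm{ht}(S_p)+bc<h(L).\tag{5}$$

Pick $t'\ge s_p$ such that the variable of $L'$ occurs in $F_{t'}$. Let $w$ consist of $\alpha[s_p,t')$ followed by a string that leads $F_{t'}$ to this variable. For every prefix $w'$ of $w$, one of $T_{s_p}\cdot w'$ and $U_{s_p}\cdot w'$ is a finite term applied to $\mathcal P$. Consequently,

$$T_{s_p}\cdot w'\approx F(\mathcal P)\quad\text{for some finite }F.\tag{6}$$

Also, one of $T_{s_p}\cdot ww_0$ and $U_{s_p}\cdot ww_0$ equals $L$. Since $L\cdot\ell=L$ and $T_{s_p}\approx U_{s_p}$,

$$S_p\cdot ww_0\ell^n\ \text{ names }L\text{ for all large }n.\tag{7}$$

Let the descent of $S_p$ on $w$ end at $X\Phi$, with $w''$ unread. Let $V$ be the tuple named by $\Phi$. By (6) and Claim 2(b), $V_i\in\mathcal T(\mathcal B)$ whenever $(X,i)$ is looping.

The root $X$ does not sink on $w''w_0\ell^\omega$. If it did, it would do so after reading $w''$, and the run would reach a subterm of $S_p$ with $u'\ell^\omega$ unread, for a suffix $u'$ of $w_0$ or $\ell$. Then (7) and Lemma 5.1 would contradict (5).

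So Lemma 4.9 gives $X\cdot w''w_0\ell^{m+qn}=EG^n\Theta$. By (7) and (1),

$$L=(EG^\omega\Theta)(V).$$

Suppose $x_i$ occurs in $EG^\omega\Theta$. Then it occurs in $\Theta_j$ for a fixed variable $x_j$ that occurs in some $EG^r$. Take a string leading $EG^r$ to $x_j$, followed by one leading $\Theta_j$ to $x_i$. The same string leads $EG^{r+n}\Theta$ to $x_i$ for every $n$. Thus $(X,i)$ is looping, with repeated string $\ell^q$.

Every argument used by the non-variable term $EG^\omega\Theta$ therefore lies in $\mathcal T(\mathcal B)$. This contradicts Claim 2(d). *End of Proof of Claim 3.*

Finally, choose a late stall $S_n$. By (4), Claim 1(a), and Claim 2(a), we have $T_{s_{n+1}}=F(\mathcal B)\cdot w$ for some $F$ and $w$. By Claim 3, $F$ does not sink on $w\,\alpha[s_{n+1},\infty)$. So $F\cdot w$ shows that $(T_t)$ is settled, a contradiction. The other side is symmetric. ⊣

### 5.4. The periodic witness.

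**Proposition 5.9.** *$\mathcal S$ is empty.*

*Proof.* By Lemma 5.8, both sides are settled from some common time $t_1$. Recurrence also holds starting from $t_1$: apply it to the property "$\theta$ holds $t_1$ steps later." We no longer need the inequality on $\eta$, so we renumber time to make $t_1=0$.

Thus $T_0=E(y)$ and $U_0=F(y)$, where neither $E$ nor $F$ sinks on $\alpha$. Choose this representation with the length $k$ of $y$ least.

**Claim 1.** If standard terms satisfy $F_1(y)=F_2(y)$, then $F_1(z)=F_2(z)$ for every tuple $z$.

*Proof of Claim 1.* There is no equation $y_i=F'(y)$ with $F'\neq x_i$. Otherwise Observation 4.8 would let us eliminate $x_i$ from $E$ and $F$, and the resulting terms would still not sink on $\alpha$.

Run $F_1$ and $F_2$ on any standard string. Until one reaches a variable, their roots agree on acceptance. When one reaches $x_i$, so does the other, since there is no equation of the kind just excluded. The claim follows. *End of Proof of Claim 1.*

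Every variable occurs in $E$ or $F$. So each $y_a$ is $T_0\cdot w_a$ or $U_0\cdot w_a$ for a standard string $w_a$. Define $y_a(t)$ by the same formula at time $t$. Statements about $y(t)$ can now be used as standard properties of the triple at time $t$.

**Claim 2.** If a standard property $\theta$ holds at time $0$, then it holds at some $t\ge1$ for which $y(t)=H(y)$, with $H$ a standard substitution.

*Proof of Claim 2.* Both $T_t$ and $U_t$ lie in $\mathcal T(y)$. Hence $y_a(t)$ lies in $\mathcal T(y)$ or in the finite set

$$\mathcal Y=\{y_i\cdot w:\ i\le k,\ w\text{ is a suffix of one of }w_1,\dots,w_k\}.$$

We define properties $\theta_n$ that hold at time $0$, starting with $\theta_1=\theta$. By Recurrence, choose a time $g_n\ge1$ at which $\theta_n$ holds. Let $\theta_{n+1}$ be the conjunction of

- $\theta_n$ and "$\theta_n$ holds $g_n$ steps later";
- for each $a\le k$ and $i\le n$, the statement "$y_a$ has the same value $g_i+\dots+g_n$ steps later" or its negation, whichever is true at time $0$.

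For $i<j$, put $g_{ij}=g_i+\dots+g_{j-1}$. By downward induction on $i$, the property $\theta_i$ holds at time $g_{ij}$.

Color the pair $i<j$ by recording, for each $a$, the value $y_a(g_{ij})$ if it lies in $\mathcal Y$, and a blank otherwise. Ramsey's theorem gives $i<j<l$ whose three pairs have the same color. Put $t=g_{ij}$.

If the entry for $a$ is blank, then $y_a(t)\in\mathcal T(y)$. Otherwise $y_a(g_{jl}+t)=y_a(g_{jl})$. Since $\theta_j$ holds at time $g_{jl}$, this implies $y_a(t)=y_a(0)\in\mathcal T(y)$. *End of Proof of Claim 2.*

Call a standard substitution $H$ a *loop* if there is a string $v\neq\varepsilon$ such that

$$E(z)\cdot v=(EH)(z)\quad\text{and}\quad F(z)\cdot v=(FH)(z)\qquad\text{for all }z.$$

If $H$ and $H'$ are loops with strings $v$ and $v'$, then $H'H$ is a loop with string $vv'$.

We construct loops $H_1,H_2,\dots$ such that, for every $r$,

$$(EH_1\cdots H_r)(y)\neq(FH_1\cdots H_r)(y).\tag{8}$$

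For $r=0$, this says $T_0\ne U_0$. Given (8), apply Claim 2 to its conjunction with the equations $T=E(y)$ and $U=F(y)$. Write $y(t)=H_{r+1}(y)$. Then (8) holds for $r+1$. Moreover,

$$(E\cdot\alpha[0,t))(y)=T_t=(EH_{r+1})(y),$$

and similarly for $F$. By Claim 1, $H_{r+1}$ is a loop.

By transfer, there is a *standard* tuple $z$ that satisfies both $E(z)\approx F(z)$ and (8) for $r=k+1$. Put $\varphi=[E]-[F]$. Let $H$ be a loop, and let $H',H''$ be loops or the identity, with respective strings $v,v',v''$. Then

$$\varphi[H'][H]^n[H'']\hat z=E(z)\cdot v''v^nv'-F(z)\cdot v''v^nv'.$$

This is zero for all large $n$. By Lemma 4.10(2), it is zero for $n=k+1$.

Let $W$ be the right span of all the columns $[H'']\hat z$. Let $W_0$ be its subspace annihilated by all the rows $\varphi[H']$. The matrices of loops form a semigroup preserving both spaces, and we have just shown that each acts nilpotently on $W/W_0$. This quotient has dimension at most $k+1$. Theorem 4.12 gives

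$$\varphi[H_1]\cdots[H_{k+1}]\hat z=0,$$

contrary to the choice of $z$. ⊣

All objects are standard from now on.

**Theorem 5.10.** *Let $A$ and $B$ be DCFLs. Then $A\triangle B$ is infinite if and only if there are strings $u$ and $v\neq\varepsilon$ such that every $uv^n$ is a prefix of a member of $A\triangle B$.*

*Proof.* The condition is clearly sufficient. For necessity, append an endmarker to obtain named languages $T,U$ with infinitely many anomalies. By König's lemma, there is an infinite string $\alpha$ all of whose prefixes extend to anomalies.

If $T\approx U$, then $(T,U,\alpha)\in\mathcal S$, contrary to Proposition 5.9. So there are $u$ and $v\ne\varepsilon$ with $T\cdot uv^n\neq U\cdot uv^n$ for all $n$. Neither $u$ nor $v$ contains the endmarker, since it occurs only at the end of an anomaly. The same strings therefore work for $A$ and $B$. ⊣

### 5.5. The decision procedure.

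**Theorem 5.11.** *Given DPDAs for $A$ and $B$, it is decidable whether $A=^*B$. If so, the finite set $A\triangle B$ can be computed.*

*Proof.* Compute names $P,Q$ for the two languages with endmarkers. A *certificate* consists of

- strings $u$ and $v\neq\varepsilon$, finite terms $E,F,G_1,\dots,G_k$ over $x_1,\dots,x_k$, and a ground substitution $\Phi$, satisfying
$$P\cdot u=E\Phi,\qquad Q\cdot u=F\Phi,\qquad E\cdot v=EG,\qquad F\cdot v=FG;$$
- a member of $L(P)\triangle L(Q)$ with prefix $uv^{k+1}$.

The equations are identities of finite trees, so certificates can be checked.

Given a certificate, the sequence $L(P)\cdot uv^n-L(Q)\cdot uv^n$ is a recurrence of size $k+1$ that is nonzero at $n=k+1$. By Lemma 4.10(2), it is nonzero infinitely often. Hence $A\triangle B$ is infinite.

Conversely, suppose $A\triangle B$ is infinite, and take a witness $u_0,v_0$ from Theorem 5.10. Ground terms never sink. Apply Lemma 4.9 to $P$ and to $Q$ on $u_0v_0^\omega$, with common $m,q$ and disjoint variables. This yields a certificate with $u=u_0v_0^m$ and $v=v_0^q$.

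Now run two searches in parallel:

1. Search for a certificate.
2. Using Theorem 1.3, search for an $n$ with $A\cap\Sigma^{\ge n}=B\cap\Sigma^{\ge n}$.

Exactly one succeeds. If it is the second, test the strings shorter than $n$ to list $A\triangle B$. ⊣

## §6. Consequences for learning.

For $f:\{0,1\}^2\to\{0,1\}$, let $\mathcal C_f$ be the class of languages $\{w:f(A(w),B(w))=1\}$ with $A,B$ DCFLs. Its members are presented by pairs of DPDAs. Call $f$ *conjunctive* if it takes the value $1$ at exactly one point.

**Theorem 6.1.** *Let $|\Sigma|\ge2$.*

1. *If $f$ is not conjunctive, then finiteness is decidable for $\mathcal C_f$, and $\mathcal C_f\in$ SUBSEQ-EX.*
2. *If $f$ is conjunctive, then finiteness is $\Sigma_2$-complete for $\mathcal C_f$, and $\mathcal C_f\notin$ SUBSEQ-EX.*

*Proof.* DCFLs are effectively closed under complement. So a non-conjunctive $f$ gives either effectively context-free languages or symmetric differences of DCFLs. In the first case, finiteness is classically decidable and [4, Proposition 4.19] gives a learner.

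In the second case, finiteness is decidable by Theorem 5.11. To learn, search for the first pair of DPDAs consistent with the data. This converges to a correct pair. Let $R_w$ be the regular set of strings having $w$ as a subsequence. Then

$$w\in\mathrm{SUBSEQ}(A\triangle B)\iff A\cap R_w\ne B\cap R_w,$$

which is decidable by Theorem 1.3. So we can converge to a c.e. index for the complement of SUBSEQ($A\triangle B$). By [4, Proposition 5.9], this suffices for learning a DFA.

For conjunctive $f$, the class $\mathcal C_f$ consists of the intersections of two DCFLs. It effectively contains a binary encoding of the halting computations of each deterministic Turing machine [7]. That language is finite exactly when the machine halts on finitely many inputs, which is a $\Sigma_2$-complete condition. Nonlearnability follows from [4, Theorem 5.6]. ⊣

The next result holds for any kind of data, including positive examples alone.

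**Proposition 6.2.** *Every learner $\mathcal M$ that conjectures DPDAs can be effectively transformed into a learner $\mathcal M'$ with the following property. Suppose that on some data $\mathcal M$ outputs $D_1,D_2,\dots$, with $L(D_n)=^*L$ for all but finitely many $n$. Then on the same data $\mathcal M'$ converges to one DPDA $D$ with $L(D)=^*L$.*

*Proof.* We use the method of [4, Proposition 5.19]. On seeing $D_n$, output $D_j$ for the least $j\le n$ with $L(D_j)=^*L(D_n)$. Theorem 5.11 makes this effective. The chosen index converges to the least $j$ with $L(D_j)=^*L$. ⊣

## §7. Open questions.

Theorem 5.11 computes SUBSEQ($A\triangle B$) when it is finite, and Theorem 6.1 learns it in general. Can a DFA for it always be computed from the two DPDAs? We have not shown this. Zetzsche's approach [15] suggests deciding whether several letters occur unboundedly often together in the anomalies. Our argument does not reach that question, because such occurrences need not accumulate along a single infinite string.

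How long can the longest anomaly be when there are finitely many? Theorem 5.11 implies a computable bound in the sizes of the automata, but the compactness argument gives no explicit one. The same question can be asked about the shortest witness $u,v$.

Finally, is it decidable whether the symmetric difference of two DCFLs is regular?
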